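# Exact Minimax Direction Bias of Principal Components under Small Contamination of the Normal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Patak (1990) gave lower bounds for the direction bias of principal components (PCs) based on S-, MM- and τ-estimates. We find the smallest maximum direction bias that any equivariant estimate can have. The central model is normal with unknown mean and arbitrary unknown covariance. The fraction of contamination is $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is an absolute constant that we do not compute. If $r^2>1$ is the ratio between the eigenvalue of the PC and its nearest neighbour, the minimax angle $\phi$ satisfies

$$\sin 2\phi=\frac{2r}{r^2-1}\,\tan\frac{\pi\epsilon}{2(1-\epsilon)},$$

provided the right side is below $1/\sqrt2$. One estimate, which uses $\epsilon$ but no knowledge of the covariance, attains this angle at all such models in every dimension $p$. For fixed $\epsilon<\epsilon_0$, a sample version attains it asymptotically when $p/n\to0$, and equals the classical estimate with high probability on clean data. Orthogonal and classical regression are treated as applications.

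## 1 Introduction

Outliers can change the direction of a PC as well as its size. Patak (1990) studied the direction for projection pursuit estimates. His lower bounds for the maximum bias depend only on $\epsilon$ and on the ratio of adjacent eigenvalues, and he used them to weigh robustness against efficiency. This raises two questions. How small can the direction bias be made by any estimate? How much efficiency must be given up to get there?

We answer both for small $\epsilon$. A lower bound comes from two normal distributions that can be contaminated into the same distribution. The difficulty is to attain it. A contaminated distribution is usually consistent with infinitely many normal models, which differ in their means, their eigenvalues and all their eigenvectors. Comparing the models in pairs bounds the *diameter* of the set of possible directions, while the bias is governed by its *radius*. For $p\ge3$, a set of directions can have radius larger than half its diameter.

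Our main step, Theorem 2, shows that this costs nothing in the worst case. Whenever the radius is too large, at most four of the models, projected onto four dimensions, already need more mass than the contamination provides. The proof uses two explicit partitions of the sample space whose probabilities are insensitive, to first order, to every nuisance parameter. Since only four dimensions enter, $\epsilon_0$ does not depend on $p$ or on the covariance.

For $\epsilon\le\epsilon_0$ the formula in the abstract is an identity, with no remainder term. We do not know whether it holds for all $\epsilon<1/2$ when $p\ge3$. We estimate each PC separately, so the estimated directions need not be exactly orthogonal, and we give no fast algorithm.

Section 2 contains the definitions and Section 3 reviews earlier work. In Section 4 we prove the lower bound and the main inequality. In Section 5 we construct the estimate and establish its bias and efficiency. Section 6 gives the applications.

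## 2 Basic Concepts

### 2.1 Maximum Direction Bias

Throughout, $p\ge2$ and normal distributions are nonsingular. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\Sigma$, and fix an index $i$. Let $r^2$ be the smaller of $\lambda_{i+1}/\lambda_i$ and $\lambda_i/\lambda_{i-1}$, omitting a ratio that is undefined, and put

$$\Delta(\Sigma)=r-\frac1r=\min_{j\ne i}\frac{|\lambda_i-\lambda_j|}{\sqrt{\lambda_i\lambda_j}} .$$

When $\Delta>0$, let $a(\Sigma)$ be a unit eigenvector for $\lambda_i$. Directions are defined up to sign, and $\angle(v,w)=\arccos|v^Tw|$.

A distribution $F$ has the form $(1-\epsilon)P+\epsilon H$ exactly when $F\ge(1-\epsilon)P$. The *maximum direction bias* of a functional $T$ at $P=N(\mu,\Sigma)$ is

$$B(T,\epsilon,P)=\sup_{F\ge(1-\epsilon)P}\angle\big(T(F),a(\Sigma)\big).$$

Zamar (1989) and Patak (1990) use the equivalent measure $1-\cos B$.

For $0<\tau<1$ we write

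$$t=\tan\frac{\pi\tau}{2},\qquad \phi(\tau,\Sigma)=\frac12\arcsin\min\Big\{1,\frac{2t}{\Delta(\Sigma)}\Big\}.$$

Unless stated otherwise, $\tau=\epsilon/(1-\epsilon)$. Notice that $\phi<\pi/8$ exactly when $\Delta>2\sqrt2\,t$.

### 2.2 Equivariance

We call $T$ *equivariant* if the map $x\mapsto s\Gamma x+v$, with $s>0$ and $\Gamma$ orthogonal, changes $T$ into $\pm\Gamma T$. We only require $T$ to be defined on an invariant set containing the neighbourhoods under study.

### 2.3 Compatible Families

A family of normal distributions is *$\tau$-compatible* if

$$\sum_{j=1}^4P_j(V_j)\le1+\tau \tag{1}$$

for any members $P_1,\dots,P_4$, and any Borel partition $V_1,\dots,V_4$ that depends on $x$ through at most four linear functions. Repeated members and empty cells are allowed. Equivalently, $\int\max_jf_j\le1+\tau$ for the densities of any four members in any projection of dimension at most four. In particular, two such projections are within total variation distance $\tau$.

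Compatibility is preserved by nonsingular affine maps. It is also preserved by appending independent standard normal coordinates, as one sees by conditioning on them. For every $F$, the family

$$\mathcal P(F)=\{P\text{ normal}:F\ge(1-\epsilon)P\}$$

is $\tau$-compatible, because $(1-\epsilon)\sum P_j(V_j)\le\sum F(V_j)=1$.

## 3 Bias-Robust Estimators: An Overview

Huber (1964) showed that the median has minimax bias for univariate location. His two-point lower bound was extended to general parametric models by He and Simpson (1993), who also showed that locally linear estimates cannot be bias minimax in higher dimensions. Minimum distance estimates (Donoho and Liu, 1988) and projection estimates of regression (Maronna and Yohai, 1993) come within a factor of about two of such bounds.

For directions and scatter, optimality has been obtained within restricted classes. Zamar (1992) found the most bias-robust M-estimate of orthogonal regression. Adrover (1998) solved the corresponding problem for M-estimates of scatter with known location.

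Patak (1990) extended the projection pursuit method of Li and Chen (1985). His bounds have the form $\sin^2B\ge(f(\epsilon)-1)/(r^2-1)$, with $f(\epsilon)-1$ of order $\epsilon$. They give an angle of order $\sqrt\epsilon$, whereas

$$\phi\sim\frac\pi2\,\frac{r}{r^2-1}\,\epsilon\qquad(\epsilon\to0).$$

Chen, Gao and Ren (2018) obtained minimax rates, up to unspecified constants, for covariance matrices and for PCs in spiked models. Adrover and Ruiz (2025) computed the maximum bias of that scatter estimate when the location is known. Diakonikolas et al. (2024) attain the optimal order in $\epsilon$ for spiked models in polynomial time. None of these results determines the minimax direction bias or its leading constant.

## 4 Direction Bias Computation

We use Sheppard's formula: if $(z_1,z_2)$ is centred normal with correlation $\rho$, then $P(z_1z_2>0)=\frac12+\frac1\pi\arcsin\rho$.

### 4.1 The Lower Bound

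The following is the two-point argument of Huber, and of He and Simpson, applied to rotations.

**Theorem 1.** *Let $0<\epsilon<1/2$ and $\Delta(\Sigma)>0$. Every functional has maximum direction bias at least $\phi(\tau,\Sigma)$ at some rotation of $P=N(\mu,\Sigma)$ about $\mu$. Hence every equivariant $T$ has $B(T,\epsilon,P)\ge\phi(\tau,\Sigma)$.*

**Proof:** Take $\mu=0$ and let $z_1,\dots,z_p$ be coordinates along the eigenvectors. Let $\lambda_j$ attain the minimum that defines $\Delta$. Rotate $P$ through $\pm\phi$ in the $(z_i,z_j)$ plane, obtaining densities $f_\pm$. They differ only in the sign of the correlation $\rho$ of $z_i$ and $z_j$, and

$$\frac{|\rho|}{\sqrt{1-\rho^2}}=\frac\Delta2\sin2\phi\le t .$$

Since $\log(f_+/f_-)$ is a multiple of $z_iz_j$, Sheppard's formula gives

$$\int\max(f_+,f_-)=1+\frac2\pi\arcsin|\rho|\le1+\tau .$$

Thus some probability distribution $F$ dominates $(1-\epsilon)\max(f_+,f_-)$ and lies in both neighbourhoods. The two true directions make an angle $2\phi$, so $T(F)$ is at least $\phi$ from one of them. ∎

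### 4.2 Comparing Two Distributions

For a normal vector $(x_0,y)\in R\times R^q$, let $\beta$ be the vector of regression coefficients of $x_0$ on $y$. Let $\sigma^2$ be the residual variance and $S$ the covariance of $y$. Put

$$R=\sqrt{\beta^TS\beta}\,/\,\sigma .$$

The correlation of $x_0$ with $\beta^Ty$ is $\sin(\arctan R)$.

Given a unit vector $w\in R^p$, take $x_0=w^Tx$ and let $y$ be the projection of $x$ on $w^\perp$. Then

$$\beta_\Sigma(w)=w-\frac{\Sigma^{-1}w}{w^T\Sigma^{-1}w},\qquad R_\Sigma(w)^2=(w^T\Sigma w)(w^T\Sigma^{-1}w)-1 .$$

Both vanish exactly at the eigenvectors of $\Sigma$. In eigenvector coordinates, $R_\Sigma(w)^2=\sum_{j<l}w_j^2w_l^2(\lambda_j-\lambda_l)^2/(\lambda_j\lambda_l)$. Keeping the terms that involve $i$ gives

$$R_\Sigma(w)\ge\tfrac12\Delta(\Sigma)\sin\big(2\angle(w,a(\Sigma))\big). \tag{2}$$

So if $\Delta>2t$ and $R_\Sigma(w)\le t$, the angle is either at most $\phi$ or at least $\pi/2-\phi$.

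**Lemma 1.** *Two bivariate normal distributions with correlations $\rho,\rho'$ and arbitrary means are at total variation distance at least $|\arcsin\rho-\arcsin\rho'|/\pi$.*

**Proof:** Let $f,f'$ be the centred densities. The function $v\mapsto\int\min\{f(x),f'(x-v)\}\,dx$ is even. It is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence it is largest at $v=0$, and centring does not increase the distance. Now apply Sheppard's formula. ∎

Let $\operatorname{cond}(\Sigma,\Sigma')$ be the ratio of the extreme eigenvalues of $\Sigma^{-1}\Sigma'$. Define $k>1$ by $k-1/k=2t$. Part (b) below is a relative form of the $\sin2\theta$ theorem of Davis and Kahan (1970).

**Lemma 2.**

*(a) Two members of a $\tau$-compatible family satisfy $\operatorname{cond}(\Sigma,\Sigma')\le k^4$.*

*(b) If $\operatorname{cond}(\Sigma,\Sigma')\le k^2$ and $\Delta(\Sigma)>2t$, then $\Delta(\Sigma')>0$ and $\angle(a(\Sigma),a(\Sigma'))\le\phi(\tau,\Sigma)$.*

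*(c) Two members of a $\tau$-compatible family, both with $\Delta>2t$, satisfy $\angle(a(\Sigma),a(\Sigma'))\le\phi(\tau,\Sigma)+\phi(\tau,\Sigma')$.*

**Proof:** (a) Write the condition number as $m^4$. Simultaneous diagonalization gives linear functions $z_1,z_2$ that are uncorrelated under both distributions, with variance ratios $m^2$ and $m^{-2}$. Then $z_1+z_2$ and $z_1-z_2$ have correlations $\pm\rho$, where $\rho/\sqrt{1-\rho^2}=(m-1/m)/2$. By Lemma 1 this is at most $t$, so $m\le k$.

(b) Rescale so that $\Sigma\le\Sigma'\le k^2\Sigma$. The same bounds hold for $\Sigma_s=(1-s)\Sigma+s\Sigma'$, $0\le s\le1$. Since $r>k$, the $i$th eigenvalue of $\Sigma_s$ stays simple, and it has a continuous unit eigenvector $w_s$. With $M=\Sigma_s^{-1/2}\Sigma\Sigma_s^{-1/2}$, the Kantorovich inequality gives

$$1+R_\Sigma(w_s)^2=(w_s^TMw_s)(w_s^TM^{-1}w_s)\le(k+1/k)^2/4=1+t^2 .$$

The angle between $w_s$ and $a(\Sigma)$ starts at zero. By (2) it cannot enter $(\phi,\pi/2-\phi)$.

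(c) By (a), the geometric mean $\Sigma^{1/2}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}\Sigma^{1/2}$ has condition number at most $k^2$ relative to each matrix. Apply (b) twice. ∎

### 4.3 Two Neutral Partitions

Here $x=(x_0,y)$ is standard normal in $R\times R^q$, with $q\ge3$. Consider a partition with at most four cells that depends only on $x_0$ and three linear functions of $y$. We call it *neutral* if every cell $V$ satisfies

$$E[x1_V]=0,\qquad E[(x_0^2-1)1_V]=0,\qquad E[(yy^T-I)1_V]=0 .$$

The *vector* of the cell is $v=\frac\pi2E[x_0y1_V]$. To first order, the probability of such a cell responds only to the covariance between $x_0$ and $y$.

**Lemma 3.** *Put $\theta=\sqrt3-1$.*

*(a) If $e_1,e_2,e_3$ are unit vectors and $e_2,e_3\perp e_1$, there is a neutral partition with vectors $\frac14(e_1\pm\theta e_2)$ and $\frac14(-e_1\pm\theta e_3)$.*

*(b) There is a constant $\nu>2/5$ such that, for any unit vectors $u_1,u_2,u_3$ with sum zero, there is a neutral partition with vectors $\nu u_1,\nu u_2,\nu u_3$.*

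**Proof:** (a) Let $y_j=e_j^Ty$. Let $s_0$ and $s_j$ be the signs of $x_0$ and $y_j$, and put $\chi=\operatorname{sgn}(\sqrt3|x_0|-|y_1|)$. Up to null sets, the cells are

$$\{s_0s_1=1,\ \chi s_0s_2=\pm1\},\qquad\{s_0s_1=-1,\ \chi s_0s_3=\pm1\}.$$

In polar coordinates for $(|x_0|,|y_1|)$, we have $\chi=1$ for angles below $\pi/3$. Integration gives

$$E[\chi|y_1|]=0,\qquad E[\chi|x_0|]=\theta E|x_0| .$$

The first two cells have indicators $\frac14(1+s_0s_1\pm\chi s_0s_2\pm\chi s_1s_2)$. Consider monomials of degree at most two in orthonormal coordinates that include $x_0,y_1,y_2$. By parity, the three nonconstant terms can correlate only with $x_0y_1$, $x_0y_2$ and $y_1y_2$, respectively. The corresponding expectations are $2/\pi$, $2\theta/\pi$ and $0$. The other two cells are treated in the same way.

(b) Let $l_j=u_j^Ty$. For $\kappa>0$, let $V_j$ be the set where $|x_0-\kappa l_j|$ is the smallest of the three. This is also the set where

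$$q_j=2x_0l_j-\kappa(l_j^2-1)$$

is the largest. We first compute the convex function $G(\kappa)=E\max_jq_j$.

Choose coordinates with $u_{1,2}=(\frac12,\pm\frac{\sqrt3}2)$ and $u_3=(-1,0)$. The ordering $l_1>l_2>l_3$ is the sector $W=\{0<y_2<\sqrt3y_1\}$, one of six congruent sectors. Since $q_j$ is concave in $l_j$, on $W$ we have

$$\max_jq_j=q_2+(q_1-q_2)_++(q_3-q_2)_+,\qquad q_1-q_2=\sqrt3\,y_2(2x_0-\kappa y_1).$$

The two positive parts have equal expectations by symmetry. Polar coordinates give $E[q_2\mid W]=3\sqrt3\,\kappa/(2\pi)$. With $\varphi$ the standard normal density, they also give

$$\int_0^\infty\varphi(z)\,E(2x_0-\kappa z)_+\,dz=\tfrac12\varphi(0)\big(\sqrt{4+\kappa^2}-\kappa\big).$$

Integrating out $y_2$ shows that

$$E[(q_1-q_2)_+\mid W]=6\sqrt3\,\varphi(0)\int_0^\infty\big(\varphi(z)-\varphi(2z)\big)E(2x_0-\kappa z)_+\,dz .$$

Therefore

$$G(\kappa)=\frac{3\sqrt3}{\pi}J(\kappa),\qquad J(\kappa)=\sqrt{4+\kappa^2}-\tfrac14\sqrt{16+\kappa^2}-\tfrac14\kappa .$$

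Now $J'(0)<0$, $0<J'(0.6)<0.0003$ and $J(0.6)>0.9268$. By convexity, $J$ has a minimizer $\kappa\in(0,0.6)$, and $J(\kappa)>0.926$. We use this $\kappa$.

The equation $G'(\kappa)=0$ says that $E[(l_j^2-1)1_{V_j}]=0$. Rotation through $120^\circ$ permutes the cells, so $x_0^2-1$ and $y_1^2+y_2^2-2$ also integrate to zero on each cell. Each $V_j$ is invariant under $x\mapsto-x$, and under the reflection of the $(y_1,y_2)$ plane that fixes $u_j$. It does not depend on the other coordinates of $y$. These facts give neutrality and $v_j=\nu u_j$.

Finally, $G(\kappa)=6E[x_0l_11_{V_1}]=12\nu/\pi$. Thus $\nu=\sqrt3J(\kappa)/4>2/5$. ∎

### 4.4 Choosing Three or Four Points

Let $\mathcal N$ be a finite set of unit vectors in $R^q$, $q\ge3$, whose convex hull contains $0$. Then $h(v)=\max_{n\in\mathcal N}n^Tv$ is nonnegative for every $v$. The *score* of a neutral partition is $\sum_jh(v_j)$.

We show that the score can be made larger than one, unless $\mathcal N$ contains a certain nearly antipodal triple. The points are chosen greedily, as in the construction of core-sets for enclosing balls (Bădoiu and Clarkson, 2003).

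**Lemma 4.** *Let $0<\eta\le1$ and $\delta=\min\{0.0007,\eta^2/400\}$. At least one of the following holds.*

*(i) There are $n_1,n_2,n_3\in\mathcal N$, not necessarily distinct, with $|n_j+n_3|\le|n_1-n_2|\le\eta$ for $j=1,2$.*

*(ii) Some neutral partition has score at least $1+\delta$.*

**Proof:** Choose $n_1,n_3$ with the smallest inner product, $-\alpha$. Choose $n_2$ with $n_2^T(n_1+n_3)\le0$. Exchanging $n_1$ and $n_3$ if necessary, assume that $n_2^Tn_3\le n_2^Tn_1$. Write $n_2^Tn_3=-\alpha'$ and $n_1^Tn_2=g$. Then

$$|g|\le\alpha'\le\alpha\le1 .$$

Put $d=n_1-n_2$. These inequalities give $|n_j+n_3|\le|d|$ for $j=1,2$. So (i) holds unless $|d|>\eta$, which we now assume.

*Case 1: $\alpha\ge1/6$.* Put $s=n_1+n_2-2n_3$. Then

$$|s|^2=6+2g+4\alpha+4\alpha',\qquad|d|^2=2-2g,\qquad s^Td=2(\alpha-\alpha').$$

Let $D=|s|^2|d|^2-(s^Td)^2$. For $z>0$, the maximum of $e_1^Ts+z\,e_2^Td$ over orthonormal $e_1,e_2$ is $\sqrt{Q(z)}$, where

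$$Q(z)=|s|^2+z^2|d|^2+2z\sqrt D .$$

This maximum is the trace of the square root of the Gram matrix of $s$ and $zd$. The matrix is affine in $(\alpha,\alpha',g)$, so $\sqrt{Q(z)}$ is concave in these variables wherever the matrix is positive semidefinite.

Assign $n_1,n_2,n_3,n_3$ to the cells of Lemma 3(a). This gives a score of at least $\sqrt{Q(\theta)}/4$. Assigning $n_1,n_2,n_3$ to the cells of Lemma 3(b) gives a score of at least $\sqrt{Q(\sqrt3)}/5$.

Let $E_1=(1,1,1)$, $E_2=(1,0,0)$ and $E_3=(1,1,-1)$. We can write $(\alpha,\alpha',g)=\sum z_jE_j$, with $z_j\ge0$ and $\sum z_j=\alpha\in[1/6,1]$. By concavity, only the seven points of Table 1 need to be checked.

**Table 1:** Values at the vertices, with $Q$ rounded down.

| $(\alpha,\alpha',g)$ | $\lvert s\rvert^2$ | $\lvert d\rvert^2$ | $D$ | $Q(\sqrt3)$ | $Q(\theta)$ |
|---|---|---|---|---|---|
| $E_1/6$ | 23/3 | 5/3 | 115/9 | 25.04 | |
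| $E_2/6$ | 20/3 | 2 | 119/9 | 25.26 | |
| $E_3/6$ | 7 | 7/3 | 49/3 | 28 | |
| $E_1/2$ | 11 | 1 | 11 | 25.48 | 16.39 |
| $E_2$ | 10 | 2 | 16 | 29.85 | 16.92 |
| $E_3$ | 12 | 4 | 48 | 48 | 24.28 |
| $E_1$ | 16 | 0 | 0 | | 16 |

If $2z_1+z_2+z_3\le1$, our point is in the convex hull of the first six rows. Then $\sqrt{Q(\sqrt3)}/5\ge1.0007$.

Otherwise it is in the convex hull of the last four rows. Let $1-m$ be the weight of $E_1$. Then $|d|^2\le4m$ and $\sqrt{Q(\theta)}\ge4+0.04m$, so the score is at least $1+\eta^2/400$.

*Case 2: $\alpha<1/6$.* Choose $n_4$ with $n_4^T(n_1+n_2+n_3)\le0$. Each of these three inner products is at least $-\alpha$, and so each is at most $2\alpha$. Put

$$g'=n_3^Tn_4\in[-\tfrac16,\tfrac13],\qquad d'=n_3-n_4,\qquad s=n_1+n_2-n_3-n_4 .$$

With $g_+=\max(g,0)\le1/6$, we have

$$|s|^2\ge4+2(g+\alpha')+4g'+2\alpha\ge4+4g_++\max(4g',2g')\ge11/3 .$$

Also

$$|d^Ts|=|\alpha-\alpha'+n_4^T(n_2-n_1)|\le4\alpha,\qquad|d'^Ts|=|\alpha+\alpha'+n_4^T(n_1+n_2)|\le3\alpha .$$

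Hence the squared components of $d$ and $d'$ along $s$ are at most $4/33$ and $3/44$.

Apply Lemma 3(a) with $e_1=s/|s|$, and with $e_2,e_3$ along the components of $d,d'$ orthogonal to $s$. Four times the score is at least

$$\sqrt{4+4g_++\max(4g',2g')}+\theta\sqrt{1.878-2g_+}+\theta\sqrt{1.931-2g'} .$$

The first radicand is at most $6$, and the other two exceed $1.26$. Since $2/\sqrt6>\theta/\sqrt{1.26}$, the expression increases in $g_+$, and increases in $g'$ for $g'\ge0$. It is concave in $g'$ on $[-1/6,0]$. Its minimum is therefore at $g_+=0$, with $g'=0$ or $g'=-1/6$. Both values exceed $4.019$, so (ii) holds. ∎

### 4.5 Comparing Any Number of Distributions

**Theorem 2.** *There is an absolute constant $\tau_0\in(0,1)$ with the following property. Let $0<\tau\le\tau_0$ and $q\ge1$. Suppose a finite nonempty family of normal distributions of $(x_0,y)\in R\times R^q$ is $\tau$-compatible, and every member has $R>t$. Then $0$ is not in the convex hull of their regression vectors $\beta$.*

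**Proof:** Suppose that it is. Appending coordinates, we may assume $q\ge3$. The positive constants $c,C$, and those in $O(\cdot)$, are absolute and may change from line to line.

*Step 1: Standardization.* Pick a member $P_*$. Translate, rescale $x_0$ and transform $y$ linearly so that $(x_0-\beta_*^Ty,\,y)$ is standard normal under $P_*$. The hypotheses are unchanged.

A univariate normal distribution within total variation distance $\tau$ of $N(0,1)$ has mean $O(\tau)$ and variance $1+O(\tau)$. To see this, compare the distribution functions at $0$ and $1$. Applying it to every projection, we find that under every member the above vector has mean $O(\tau)$ and covariance $I+O(\tau)$ in operator norm.

Hence $\beta_j-\beta_*=O(\tau)$ for all $j$. A convex combination of the $\beta_j$ vanishes, so all $\beta_j$ are $O(\tau)$. Thus $(x_0,y)$ itself has mean $O(\tau)$ and covariance $I+O(\tau)$ under each member. Moreover, since $R_j>t\ge\pi\tau/2$,

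$$\operatorname{Cov}_j(y,x_0)=\beta_j+O(\tau^2),\qquad|\beta_j|\ge\frac{\pi\tau}2(1-C\tau). \tag{3}$$

We apply Lemma 4 to the vectors $n_j=\beta_j/|\beta_j|$, with an absolute $\eta$ to be fixed in Step 2.

*Step 2: Alternative (i) is impossible.* Put $\eta'=|n_1-n_2|\le\eta$. Project $y$ onto a three-dimensional subspace containing $\beta_1,\beta_2,\beta_3$. This leaves the three regressions unchanged. Let $f_1,f_2,f_3$ be the resulting densities on $R^4$, and put $M_j=\max(f_j,f_3)$. Then

$$\int\max(f_1,f_2,f_3)=\frac12\int M_1+\frac12\int M_2+\frac12\int|M_1-M_2| . \tag{4}$$

We show that the first two terms lose only a quadratic amount in $\eta'$, while the last gains a linear amount.

Under $P_3$, the correlation of $x_0$ and $n_3^Ty$ is $\sin(\arctan R_3)$. Under $P_j$, $j=1,2$, it is $\sin(\arctan R_j)$ times the cosine between $n_j$ and $n_3$ in the inner product $S_j$. Since $|n_j+n_3|\le\eta'$, this cosine is $-1+O(\eta'^2)$. We also have $R_j=O(\tau)$, and every member has $\arctan R>\pi\tau/2$. Lemma 1 now gives

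$$\int M_j>1+\tau-C\tau\eta'^2,\qquad j=1,2. \tag{5}$$

If $\eta'=0$, this already contradicts (1). Suppose $\eta'>0$.

Let $\omega_j=(\mu_j,\Sigma_j-I)=O(\tau)$ be the parameter of $f_j$, and let $f_0$ be the standard normal density on $R^4$. For $\omega=(\mu,A)$ with $A$ symmetric, put

$$H_\omega(x)=\mu^Tx+\tfrac12(x^TAx-\operatorname{tr}A).$$

Let $K\subset R^4$ be the ball of radius $\sqrt6$ about the origin. By the mean value theorem, uniformly on $K$,

$$f_1-f_j=f_0H_{\omega_1-\omega_j}+O(\tau|\omega_1-\omega_j|). \tag{6}$$

The uniform distribution on $K$ has mean $0$ and covariance $I$. So for $\omega\ne0$, the nonzero polynomial $H_\omega$ has integral zero over $K$, and is positive on an open subset of $K$. It follows that

$$\int_K\min\{|H_{\omega'}|,(H_\omega)_+\}\,f_0$$

is positive for all unit $\omega,\omega'$. By compactness it is bounded below by an absolute constant.

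Pointwise, $|M_1-M_2|\ge\min\{|f_1-f_2|,(f_1-f_3)_+\}$. Hence (6) gives, for small $\tau$,

$$\int|M_1-M_2|\ge c\min_{j=2,3}|\omega_1-\omega_j| .$$

The regression vector is a Lipschitz function of $\omega$ near zero. Using (3) and $|n_1-n_3|\ge2-\eta'\ge\eta'$, we obtain for $j=2,3$

$$C|\omega_1-\omega_j|\ge|\beta_1-\beta_j|\ge\sqrt{|\beta_1||\beta_j|}\;|n_1-n_j|\ge c\tau\eta' .$$

Together with (4) and (5), this gives

$$\int\max(f_1,f_2,f_3)>1+\tau+c\tau\eta'-C\tau\eta'^2 .$$

These constants do not depend on $\eta$. Fix $\eta=\min(1,c/C)$. Then (1) is contradicted.

*Step 3: Alternative (ii) is impossible.* Take a neutral partition with score at least $1+\delta$, and let $\gamma$ be the standard normal distribution. The cells depend on four coordinates, so their probabilities have Taylor expansions about $\gamma$ with absolute remainder bounds. By neutrality and (3), every member $P$ satisfies

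$$P(V_j)=\gamma(V_j)+\frac2\pi\beta^Tv_j+O(\tau^2).$$

Assign to $V_j$ a member $P_j$ whose unit vector attains $h(v_j)\ge0$. By (3),

$$\sum_jP_j(V_j)\ge1+\tau(1-C\tau)(1+\delta)-C\tau^2 .$$

Since $\delta$ is now an absolute constant, this exceeds $1+\tau$ for all $\tau$ below an absolute threshold. This contradicts (1). ∎

From now on, $\epsilon_0=\tau_0/(1+\tau_0)$.

## 5 Proposed Estimator

For a $\tau$-compatible family $\mathcal P$, let $\mathcal P^*$ consist of the members with $\Delta(\Sigma)>2\sqrt2\,t$. Define the set of unit vectors

$$\mathcal C(\mathcal P,\tau)=\{w:\angle(w,a(\Sigma))\le\phi(\tau,\Sigma)\text{ for every }N(\mu,\Sigma)\in\mathcal P^*\}.$$

Each member has its own tolerance. This is why the estimate will not need to know the eigenvalues.

**Lemma 5.** *If $\tau\le\tau_0$, then $\mathcal C(\mathcal P,\tau)$ is not empty.*

**Proof:** By compactness it is enough to treat finitely many members $P_0,\dots,P_m$ of $\mathcal P^*$. Write $a_j,\phi_j,\beta_j(w),R_j(w)$ for their quantities. On the cap $U=\{w:|w|=1,\ w^Ta_0\ge1/\sqrt2\}$, consider the continuous tangent field

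$$X(w)=\sum_j\big(R_j(w)-t\big)_+\,\beta_j(w).$$

By Theorem 2, $X(w)=0$ only if every $R_j(w)\le t$.

On the boundary of $U$, (2) gives $R_0(w)>t$. There, for $0\le s\le1$, the vector $(1-s)X+s\beta_0$ is a nontrivial nonnegative combination of regression vectors of members with $R_j>t$. By Theorem 2 it does not vanish. So $X$ and $\beta_0$ have the same Brouwer degree on $U$, where we identify tangent spaces with $a_0^\perp$ by projection.

The only zero of $\beta_0$ in $U$ is $a_0$. The derivative there is $I-\lambda_i(\Sigma_0)\Sigma_0^{-1}$ restricted to $a_0^\perp$, which is nonsingular. The degree is thus $\pm1$, and $X$ has a zero $w\in U$.

By (2), each $\angle(w,a_j)$ is at most $\phi_j$ or at least $\pi/2-\phi_j$. For $j=0$ the first case holds, since $w\in U$. For the other members, Lemma 2(c) and $\phi_0,\phi_j<\pi/8$ give

$$\angle(w,a_j)\le2\phi_0+\phi_j<\pi/2-\phi_j .$$

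So the first case holds for every $j$. ∎

The estimate $\hat a(F)$ is defined in three steps, whenever $\mathcal P(F)^*$ is not empty.

1. Form the family $\mathcal P(F)$.
2. Form $\mathcal C=\mathcal C(\mathcal P(F),\tau)$. It consists of two opposite pieces $\pm\mathcal C_+$.
3. Take the shortest vector in the convex hull of $\mathcal C_+$ and normalize it.

To justify these steps, fix one member of $\mathcal P(F)^*$, with eigenvector $a_0$. By Lemma 2(c), the signs of all the other $a(\Sigma)$ can be chosen to put them within $\pi/4$ of $a_0$. Then $\mathcal C_+$ is the intersection of the caps of radii $\phi(\tau,\Sigma)<\pi/8$ about these vectors. It is compact, lies in an open hemisphere and generates a convex cone. So Step 3 gives a unique point of $\mathcal C_+$.

### 5.1 Properties of the Estimate

**Theorem 3.** *Let $0<\epsilon\le\epsilon_0$, $p\ge2$ and $1\le i\le p$. The functional $\hat a$ is equivariant. At every $P=N(\mu,\Sigma)$ with $\Delta(\Sigma)>2\sqrt2\,t$, it is Fisher consistent and*

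$$B(\hat a,\epsilon,P)=\min_{T\ \mathrm{equivariant}}B(T,\epsilon,P)=\frac12\arcsin\left(\frac{2r}{r^2-1}\tan\frac{\pi\epsilon}{2(1-\epsilon)}\right).$$

**Proof:** Each step of the construction is equivariant. If $F\ge(1-\epsilon)P$, then $P\in\mathcal P(F)^*$, and so $\angle(\hat a(F),a(\Sigma))\le\phi(\tau,\Sigma)$. Theorem 1 gives the reverse inequality for every equivariant functional.

The distribution $P$ is invariant under the reflection about $\mu$ that reverses $a(\Sigma)$. Hence $\hat a(P)$ is parallel or orthogonal to $a(\Sigma)$, and the bias bound excludes the second possibility. ∎

Thus the optimal bias depends on $\Sigma$ only through the adjacent eigenvalue ratio, which is the form Patak conjectured for his own estimates. The condition on $\Delta$ is within a factor $\sqrt2$ of being necessary for a useful bound. Indeed, if $0<\Delta\le2t$, Theorem 1 shows that the maximum bias is at least $45^\circ$.

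When the centre is known, normality can be dropped.

**Corollary.** *Let $0<\epsilon\le\epsilon_0$. There is an orthogonal equivariant functional with maximum direction bias at most $\phi(\tau,\Sigma)$ at every elliptical distribution centred at $0$, with no atom at $0$ and with scatter satisfying $\Delta(\Sigma)>2\sqrt2\,t$. If the density is a nonincreasing function of $x^T\Sigma^{-1}x$, no orthogonal equivariant functional does better.*

**Proof:** In Step 1, use instead all $N(0,\Sigma)$ with $\det\Sigma=1$ such that $F$ dominates $1-\epsilon$ times some elliptical distribution with centre $0$, scatter $\Sigma$ and no atom at $0$. For four such normal densities, the sets on which each is largest can be taken to be cones. A cone has the same probability under the normal and the corresponding elliptical distribution. Hence $(1-\epsilon)\int\max f_j\le1$, and the family is $\tau$-compatible. The upper bound follows as before.

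For the lower bound, the two rotated densities in the proof of Theorem 1 are still ordered by the sign of $z_iz_j$, and the quadrant probabilities are unchanged. ∎

### 5.2 Finite Samples and Efficiency

We replace domination by approximate domination on a small class of sets, in the manner of Yatracos (1985). Let $\mathcal A$ consist of the sets $\{x:Lx\in V\}$, where $L$ is a $4\times p$ matrix and $V$ is the intersection of three strict or weak polynomial inequalities of degree at most two.

Sets defined by a bounded number of polynomial inequalities of bounded degree, with $m$ real parameters, have Vapnik–Chervonenkis dimension $O(m)$ (Goldberg and Jerrum, 1995). So $\mathcal A$ has dimension $O(p)$.

Let $F_n$ be the empirical distribution of $n$ independent observations from $F$. Let $\hat P$ be the normal distribution with the sample mean and the sample covariance $\hat\Sigma$. For $\ell\ge1$, put

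$$\zeta=C_1\sqrt{(p+\ell)/n},\qquad\tau_n=\frac{\epsilon+6\zeta}{1-\epsilon}.$$

For a large enough absolute constant $C_1$, and $\zeta\le1$, each of the following has probability at least $1-e^{-\ell}/2$:

$$\sup_{A\in\mathcal A}|F_n(A)-F(A)|\le\zeta, \tag{7}$$

$$\sup_{A\in\mathcal A}|\hat P(A)-F(A)|\le\zeta\quad\text{when }F\text{ is normal}. \tag{8}$$

The first is the Vapnik–Chervonenkis inequality. For the second, the standardized sample mean and covariance have errors $O(\sqrt{(p+\ell)/n})$ in Euclidean and operator norm, and each $A$ depends on four coordinates. See Vershynin (2018, Chapters 4 and 8) for these bounds.

Define

$$\mathcal P_n=\{P'\text{ normal}:(1-\epsilon)P'(A)\le F_n(A)+\zeta\text{ for all }A\in\mathcal A\}.$$

For given members and a given projection, the left side of (1) is maximized by assigning each point to the largest density. The resulting cells belong to $\mathcal A$, so the sum is at most $(1+4\zeta)/(1-\epsilon)$. Hence $\mathcal P_n$ is $\tau_n$-compatible.

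Let $\hat a_n$ be the classical estimate, an $i$th eigenvector of $\hat\Sigma$, if this lies in $\mathcal C(\mathcal P_n,\tau_n)$. Otherwise choose $\hat a_n$ from that set by Step 3.

**Theorem 4.** *Suppose $\tau_n\le\tau_0$.*

*(a) If $F\ge(1-\epsilon)N(\mu,\Sigma)$ and $\phi(\tau_n,\Sigma)<\pi/8$, then with probability at least $1-e^{-\ell}$,*

$$\angle(\hat a_n,a(\Sigma))\le\phi(\tau_n,\Sigma).$$

*(b) If $F$ is normal, then $\hat a_n$ equals the classical estimate with probability at least $1-e^{-\ell}$.*

*(c) If $\epsilon>0$ and $\Delta(\Sigma)>0$, every estimator has error at least $\phi(\tau,\Sigma)$ with probability at least $1/2$ under some $\epsilon$-contamination of some rotation of $N(\mu,\Sigma)$.*

**Proof:** (a) On the event (7), $N(\mu,\Sigma)$ belongs to $\mathcal P_n^*$, and $\hat a_n\in\mathcal C(\mathcal P_n,\tau_n)$.

(b) Assume (7) and (8), and let $P'=N(\mu',\Sigma')\in\mathcal P_n^*$. Then $(1-\epsilon)P'(A)\le\hat P(A)+3\zeta$ on $\mathcal A$. Choose affine coordinates in which $\hat P$ is standard and $\Sigma'$ is diagonal. Exchange the coordinates with the largest and smallest variance, obtaining $P''$ from $P'$.

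The exchange preserves $\hat P$ and $\mathcal A$, so $P''$ satisfies the same inequality. Two members need only two cells in (1), and hence $\{P',P''\}$ is $\tau_n$-compatible. Lemma 2(a), applied with $\tau_n$, gives

$$\operatorname{cond}(\Sigma',\hat\Sigma)^2=\operatorname{cond}(\Sigma',\Sigma'')\le k^4 .$$

By Lemma 2(b), the classical estimate is within $\phi(\tau_n,\Sigma')$ of $a(\Sigma')$. Since $P'$ was arbitrary, it lies in $\mathcal C(\mathcal P_n,\tau_n)$.

(c) Sample from the distribution $F$ constructed in Theorem 1. Every outcome is at least $\phi$ from one of the two true directions. ∎

Fix $0<\epsilon<\epsilon_0$, and let $\ell\to\infty$ with $(p+\ell)/n\to0$. Then $\tau_n\to\tau$, so the bounds in (a) and (c) agree in the limit. By (b), the estimate has every limit distribution that the classical estimate has at the normal model. The minimax bias therefore costs no asymptotic efficiency.

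## 6 Applications

### 6.1 Orthogonal Regression

In the normal structural errors-in-variables model we observe $x=X+u$. Here $X$ is normal on an unknown hyperplane, and $u\sim N(0,\sigma^2I)$ is independent of $X$. The normal to the hyperplane is the direction of the smallest PC. If $\sigma_X^2$ is the smallest variance of $X$ along the hyperplane, then $r^2=1+\sigma_X^2/\sigma^2$.

For $\epsilon\le\epsilon_0$ and $r-1/r>2\sqrt2\,t$, Theorem 3 with $i=1$ gives the minimax bias among all equivariant estimates of this direction. The intercept, the error variance and the covariance of $X$ are all unknown. In this range it removes the restriction to M-estimates from the problem of Zamar (1992).

### 6.2 Classical Regression

Let the response $x_0$ and the carriers $y$ be jointly normal, with all parameters unknown. The usual invariant bias of a slope vector $b$ is

$$R(b)=\sqrt{(b-\beta)^TS(b-\beta)}\,/\,\sigma .$$

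**Theorem 5.** *For $0<\epsilon\le\epsilon_0$ and any number of carriers, the smallest maximum bias of a regression, scale and affine equivariant slope functional at this model is*

$$t=\tan\frac{\pi\epsilon}{2(1-\epsilon)} .$$

**Proof:** Take finitely many members of $\mathcal P(F)$. The field $\sum_j(R_j(b)-t)_+(\beta_j-b)$ points inward on a large sphere, so it has a zero $b$. Theorem 2, applied to $(x_0-b^Ty,\,y)$, shows that every $R_j(b)\le t$. By compactness, the ellipsoids $\{b:R(b)\le t\}$ of all members have a common point. The centroid of their intersection, taken within its affine hull, is equivariant and has bias at most $t$.

Conversely, take two centred models with the same $S$ and $\sigma$, and with slopes $\pm t\sigma S^{-1/2}e$, where $|e|=1$. Their log density ratio is a multiple of $x_0\,e^TS^{-1/2}y$. Sheppard's formula gives $\int\max(f_+,f_-)=1+\tau$, so their neighbourhoods meet. The slopes are $2t$ apart in the bias norm, and equivariance gives the same maximum bias at both models. It is therefore at least $t$. ∎

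For normal carriers and $\epsilon\le\epsilon_0$, this closes the factor of two left by the projection estimates of Maronna and Yohai (1993).
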